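\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\pl}{\equiv_{\mathrm{pl}}}
\newcommand{\npl}{\not\equiv_{\mathrm{pl}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{A Quantum Whitney Theorem and the\\ Planar Expressive Power of Iterated Line Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing to the line graph strictly strengthens the Weisfeiler--Leman test
\(3\)-WL, whose power is that of homomorphism counts from patterns of
treewidth two. We determine the effect of this transformation exactly, at
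every depth, for counts from all planar patterns. These counts characterize
quantum isomorphism, and our main step is a quantum version of Whitney's
theorem. For connected roots on at least five vertices, every quantum
isomorphism \(L(G)\to L(H)\) is induced by a unique quantum isomorphism
\(G\to H\) whose rows commute along edges. In particular, Banica's quantum
automorphism group of \(L(G)\) is Bichon's quantum automorphism group of
\(G\). Apart from paths and small graphs, planar counts on \(L^t(G)\) then
carry the same information as counts on \(G\) from the patterns \(F\) that
admit a string graph between \(F\) and its \(t\)-th power. Exactly \(D\)
transformations are needed to identify all graphs of diameter \(D\geq2\), so
two suffice for connected strongly regular graphs. The lifting theorem also
holds for linear hypergraphs of rank \(r\) and minimum degree at least
\(Cr^2\), which is optimal up to the constant.
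\end{abstract}

\section{Introduction}

The expressive power of a graph neural network can often be described by the
patterns whose homomorphisms it counts \cite{zhang}. Message passing is
bounded by \(1\)-WL \cite{xu,morris}, which corresponds to forests. Pair-based
networks reach \(3\)-WL \cite{maron}, which corresponds to patterns of
treewidth at most two \cite{dvorak,dell}. Homomorphism counts are also used
directly as features \cite{nguyen}. Planar graphs contain both pattern classes
and have unbounded treewidth. Man\v{c}inska and Roberson \cite{mr} proved that
two graphs have the same planar counts exactly when they are quantum
isomorphic.

A model can also be strengthened by transforming its input. By Whitney's
theorem \cite{whitney}, an isomorphism between the line graphs of two
connected graphs on at least five vertices comes from a unique isomorphism of
the roots. For a relaxation of isomorphism, this raises two questions: whether
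the transformation can lose information, and what it gains.

Yang \cite{yang} showed that \(1\)-WL can lose information on line graphs,
whereas \(3\)-WL loses none and gains four-clique counts. Iterating the
transformation gives a strict hierarchy that eventually separates every pair
\cite{depth}. In the other direction, Kunisky and Sawczuk \cite{ks} proved
that, for \(k\geq2\), treewidth \(2k+1\) is the least width on the roots that
determines treewidth-\(k\) counts on line graphs. These results are
containments and do not name the root patterns that correspond to a given
depth. On the quantum side, Schmidt \cite{schmidt} treated particular line
graphs such as \(L(K_n)\). Kar, Karamlou, Shah, and Zeman \cite{kksz} showed
that adding Bichon's commutation relations \cite{bichon} to quantum
isomorphism replaces planar patterns by string graphs.

This paper answers both questions for planar counts. A pair from \cite{yang}
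shows that there is a gain to explain. The two parity graphs over \(K_5\)
constructed there encode Mermin's pentagram \cite{mermin}, so no planar
pattern separates them. Nevertheless, patterns of treewidth two separate their
line graphs. We prove that all gain of this kind has one source: each
transformation increases by one the distance up to which a quantum isomorphism
of the roots must commute.

\paragraph{Contributions.}
We prove Whitney's theorem for quantum isomorphisms
(Theorem~\ref{thm:whitney}). It gives backward transfer of planar equivalence
with the sole exception \(K_3,K_{1,3}\) (Corollary~\ref{cor:backward}), and it
identifies the two standard quantum automorphism groups across the line graph
(Corollary~\ref{cor:groups}). Theorem~\ref{thm:depth} characterizes every
depth, both algebraically and by an explicit class of root patterns. One
transformation counts cliques of all sizes, and boundedly many count any
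family that is uniformly quasi-isometric to planar graphs
(Corollary~\ref{cor:counting}). Fat \(K_5\) and \(K_{3,3}\) minors obstruct
counting (Proposition~\ref{prop:fat}). The worst-case depth needed for
identification equals the diameter, and one step earlier equivalence is
undecidable (Theorem~\ref{thm:diameter}). Theorem~\ref{thm:hyper} extends the
lifting to linear hypergraphs.

\section{Background and Conventions}

Graphs are finite and simple. We write \(A_G\) for the adjacency matrix,
\(B_G\) for the unsigned vertex--edge incidence matrix, and \(L^t(G)\) for the
\(t\)-th iterated line graph. The Gram identity is
\(B_G^\top B_G=2I+A_{L(G)}\). For a class \(\mathcal F\), write
\(G\equiv_{\mathcal F}H\) if \(\hom(F,G)=\hom(F,H)\) for all
\(F\in\mathcal F\). For the class of planar graphs we write \(G\pl H\).

\begin{definition}[Root classes]
Following \cite{yang}, a graph is \emph{Whitney-general} if it is connected
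and is neither \(K_3\) nor \(K_{1,3}\). A graph is \emph{admissible} if each
component has at least five vertices and at least five edges and is not a
path.
\end{definition}

Every connected graph on at least six vertices, other than a path, is
admissible. The line graph of an admissible graph is admissible, because each
of its components has at least five vertices and contains a cycle.

\begin{definition}[Quantum isomorphism]
Let \(\cA\) be a nonzero unital \(C^*\)-algebra. A \emph{magic unitary} over
\(\cA\) is a matrix of self-adjoint projections in which every row and column
sums to \(1\). A \emph{quantum isomorphism} \(X\to Y\) is a magic unitary
\(u\), indexed by \(V(X)\times V(Y)\), with \(A_Xu=uA_Y\).
\end{definition}

Distinct entries in a row or column of a magic unitary are orthogonal. The
condition \(A_Xu=uA_Y\) holds if and only if \(u_{xy}u_{x'y'}=0\) whenever
exactly one of \(xx',yy'\) is an edge \cite{lmr}. We use the
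Man\v{c}inska--Roberson theorem \cite{mr,lmr} in the form
\begin{equation}\label{eq:mr}
 X\pl Y\quad\Longleftrightarrow\quad
 \text{there is a quantum isomorphism }X\to Y\text{ over some }\cA .
\end{equation}

\paragraph{Distances and degrees.}
Suppose \(Mu=uM'\) for scalar matrices \(M,M'\). Multiplying the
\((x,y')\)-entry by \(u_{xy}\) on the left and \(u_{x'y'}\) on the right gives
\((M_{xx'}-M'_{yy'})u_{xy}u_{x'y'}=0\). Powers of the adjacency matrices thus
give the standard fact
\begin{equation}\label{eq:dist}
 u_{xy}u_{x'y'}=0\quad\text{unless}\quad\dist_X(x,x')=\dist_Y(y,y').
\end{equation}
In the same way, \(u_{xy}=0\) unless \(x\) and \(y\) have equal degrees.
Planar equivalence therefore preserves connectivity, diameter, and the degree
multiset.

\section{Local Quantum Isomorphisms and Local Patterns}

\begin{definition}[Locality]
A quantum isomorphism \(p:G\to H\) is \emph{\(t\)-local} if \(p_{va}\) and
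\(p_{wb}\) commute for all \(a,b\) whenever \(\dist_G(v,w)\leq t\).
\end{definition}

By \eqref{eq:dist}, it is equivalent to require commutation whenever
\(\dist_H(a,b)\leq t\). Every quantum isomorphism is \(0\)-local. The
universal quantum isomorphism \(G\to G\) defines Banica's quantum automorphism
group \cite{banica}, and the universal \(1\)-local one defines Bichon's
\cite{bichon}. For a \(1\)-local \(p\), put
\[
 L(p)_{vw,ab}=p_{va}p_{wb}+p_{vb}p_{wa}
 \qquad(vw\in E(G),\ ab\in E(H)).
\]
This is the action on edges that Bichon's relations were designed to provide.

\begin{proposition}[Forward transfer]\label{prop:forward}
If \(p:G\to H\) is \(1\)-local, then \(u=L(p)\) is a quantum isomorphism
\(L(G)\to L(H)\), and
\begin{equation}\label{eq:incidence}
 uB_H^\top=B_G^\top p,\qquad B_Gu=pB_H.
\end{equation}
\end{proposition}

\begin{proof}
Each entry of \(u\) is a sum of two orthogonal projections. For an edge
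\(vw\), the product \(p_{va}p_{wb}\) vanishes unless \(ab\) is an edge. Hence
row \(vw\) sums to \(\sum_{a,b}p_{va}p_{wb}=1\), and its sum over the edges at
\(a\) is \(p_{va}+p_{wa}\). Columns are symmetric. This proves
\eqref{eq:incidence}, which gives \(uB_H^\top B_H=B_G^\top B_Gu\). The Gram
identity finishes the proof.
\end{proof}

\begin{definition}[\(t\)-string patterns]
For \(t\geq1\), a graph \(F\) belongs to \(\cS_t\) if there are a planar graph
\(\Pi\) and nonempty connected sets \(R_v\subseteq V(\Pi)\), \(v\in V(F)\),
such that
\[
 vw\in E(F)\ \Longrightarrow\ R_v\cap R_w\neq\varnothing
 \ \Longrightarrow\ \dist_F(v,w)\leq t .
\]
Let \(\cS_0\) be the class of planar graphs.
\end{definition}

String graphs are the intersection graphs of connected sets in planar graphs.
So \(\cS_1\) is the class of string graphs, and \(F\in\cS_t\) exactly when
some string graph on \(V(F)\) lies between \(F\) and its \(t\)-th power.

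\section{Expressivity Analysis}

We first show that one transformation adds power. We then prove the converse
of Proposition~\ref{prop:forward} and iterate it.

\subsection{Strictness at the First Step}

\begin{proposition}\label{prop:pentagram}
There are connected admissible graphs with \(G\pl H\) and
\(L(G)\npl L(H)\).
\end{proposition}

\begin{proof}
Take the two \(40\)-vertex parity graphs over \(K_5\) from
\cite[Appendix~B]{yang}. They are the graphs of Lemma~\ref{lem:frame} for
Mermin's pentagram with frame \(K_5\), so they are quantum isomorphic. Yang
computes that \(3\)-WL separates their line graphs. Since only one root
contains \(K_5\), the planar separation also follows without computation from
Corollary~\ref{cor:counting} below.
\end{proof}

\subsection{Backward Transfer}

\begin{theorem}[Quantum Whitney theorem]\label{thm:whitney}
Suppose every component of \(G\) and \(H\) has at least five vertices. Over
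every \(\cA\), the map \(p\mapsto L(p)\) is a bijection from the \(1\)-local
quantum isomorphisms \(G\to H\) onto all quantum isomorphisms
\(L(G)\to L(H)\). The entries of \(p\) are fixed polynomials in those of
\(L(p)\).
\end{theorem}

\begin{proof}[Proof idea]
Classically, one shows that an isomorphism maps stars to stars. The test that
separates stars from triangles asks whether a certain count is positive.
Planar constructions do not in general allow such a threshold on a function of
three vertices, and we replace it by the kernel of a weighted Laplacian. The
resulting identity determines the root projections up to an error that
alternates in sign along the edges of \(H\). A fifth vertex forces this error
to vanish. Appendix~\ref{app:whitney} gives the full proof.
\end{proof}

\begin{corollary}[Backward transfer]\label{cor:backward}
For Whitney-general graphs, \(L(G)\pl L(H)\) implies \(G\pl H\).
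\end{corollary}

\begin{proof}
If both roots have at least five vertices, apply Theorem~\ref{thm:whitney} and
\eqref{eq:mr}. If \(G\) has at most four, the complement of \(L(G)\) has
maximum degree at most one, so \(L(G)\) is determined by its degree multiset.
Then \(L(G)\cong L(H)\), and \(G\cong H\) by Whitney's theorem.
\end{proof}

\begin{corollary}[Quantum automorphism groups]\label{cor:groups}
If every component of \(G\) has at least five vertices, then Banica's quantum
automorphism group of \(L(G)\) is isomorphic to Bichon's quantum automorphism
group of \(G\).
\end{corollary}

\begin{proof}
Theorem~\ref{thm:whitney} gives mutually inverse homomorphisms between the
universal \(C^*\)-algebras. They respect comultiplication, since
\[
 \Delta\bigl(L(p)_{vw,cd}\bigr)
 =\sum_{a,b}p_{va}p_{wb}\otimes(p_{ac}p_{bd}+p_{ad}p_{bc})
 =\sum_{ab\in E(G)}L(p)_{vw,ab}\otimes L(p)_{ab,cd}.\qedhere
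\]
\end{proof}

\begin{remark}
The bound five is sharp, and \(C_4=L(C_4)\) is an exception that has no
classical counterpart. Its two antipodal pairs can be swapped under the
control of two noncommuting projections. However, antipodal rows have the same
entries, so every \(1\)-local quantum automorphism of \(C_4\) is commutative.
\end{remark}

\subsection{Exact Expressivity at Every Depth}

\begin{theorem}[Characterization at depth \(t\)]\label{thm:depth}
For admissible graphs \(G,H\) and \(t\geq1\), the following are equivalent.
\begin{enumerate}
\item[(a)] \(L^t(G)\pl L^t(H)\).
\item[(b)] There is a \(t\)-local quantum isomorphism \(G\to H\).
\item[(c)] \(G\equiv_{\cS_t}H\).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
The matrix \(L(p)\) is \(s\)-local exactly when \(p\) is \((s+1)\)-local, so
Theorem~\ref{thm:whitney} can be iterated. Commutation lets nearby pattern
vertices cross in a planar drawing, which gives (c). Finally, a planar count
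on \(L^t(G)\) expands into \(\cS_t\)-counts on \(G\). See
Appendix~\ref{app:depth}.
\end{proof}

For \(t=1\), the equivalence of (b) and (c) is the theorem of \cite{kksz},
which our proof does not use. Say that \(F\) is \emph{counted at depth \(t\)}
if (a) implies \(\hom(F,G)=\hom(F,H)\) for all admissible \(G,H\).

\begin{corollary}[Counting]\label{cor:counting}
Every pattern of diameter at most \(t\) is counted at depth \(t\). In
particular, all cliques are counted at depth one. A pattern that is
\((M,A)\)-quasi-isometric to a planar graph, for positive integers \(M,A\), is
counted at depth \(M(2M+3A)\).
\end{corollary}

\begin{proof}
In the first case, take \(\Pi=K_1\). In the second, let \(\phi:F\to\Pi\) send
each pair at distance \(d\) to a pair at distance between \(d/M-A\) and
\(Md+A\). Take for \(R_v\) the ball of radius \(M+A\) about \(\phi(v)\).
\end{proof}

Conversely, string graphs are uniformly quasi-isometric to planar graphs
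\cite{davies,chang}, and hence so are the members of each \(\cS_t\); see also
\cite{gm}. Bounded depth therefore turns planar patterns into coarsely planar
ones.

There is a corresponding obstruction. A \emph{\(K\)-fat model} of \(J\) in
\(F\) \cite{gp} consists of connected sets \(U_x\), \(x\in V(J)\), and paths
\(U_{xy}\) from \(U_x\) to \(U_y\), \(xy\in E(J)\). Any two of these must be
at distance at least \(K\), except for the incident pairs \(U_x,U_{xy}\).

\begin{proposition}\label{prop:fat}
Let \(t\geq1\). A connected pattern with a \((t+1)\)-fat model of \(K_5\) or
\(K_{3,3}\) is not counted at depth \(t\).
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fat}.
\end{proof}

\subsection{The Depth Needed for Identification}

The Shrikhande graph is \(3\)-WL-equivalent to \(L(K_{4,4})\) but is not a
line graph. Planar counts allow no such pair.

\begin{proposition}[Recognition]\label{prop:recognition}
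If \(G\) is connected and admissible and \(X\) is any graph with
\(X\pl L^t(G)\), then \(X\cong L^t(H)\) for a connected admissible \(H\).
\end{proposition}

\begin{proof}
See Appendix~\ref{app:recognition}.
\end{proof}

\begin{theorem}[Diameter threshold]\label{thm:diameter}
Let \(D\geq2\), and consider connected admissible graphs of diameter at most
\(D\).
\begin{enumerate}
\item[(i)] For every such \(G\), planar counts determine \(L^D(G)\) among all
graphs, and hence determine \(G\).
\item[(ii)] Some non-isomorphic pair satisfies \(L^{D-1}(G)\pl L^{D-1}(H)\).
\item[(iii)] It is undecidable whether a given pair satisfies
\(L^{D-1}(G)\pl L^{D-1}(H)\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(X\pl L^D(G)\). By Proposition~\ref{prop:recognition} and
Theorem~\ref{thm:depth}, we have \(X\cong L^D(H)\) with a \(D\)-local quantum
isomorphism \(p:G\to H\). All entries of \(p\) commute. A character of the
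\(C^*\)-algebra they generate sends \(p\) to the permutation matrix of an
isomorphism. This proves (i). Appendix~\ref{app:sharp} proves (ii) and (iii).
\end{proof}

\begin{corollary}[Strict hierarchy]
On connected admissible graphs, each further transformation strictly increases
the distinguishing power of planar counts. Two transformations identify every
connected strongly regular graph on at least five vertices.
\end{corollary}

\begin{proof}
Containment follows from Theorem~\ref{thm:depth}(b). Strictness follows from
Proposition~\ref{prop:pentagram} and Theorem~\ref{thm:diameter}. The strongly
regular graphs in question are admissible and have diameter at most two.
\end{proof}

\subsection{Linear Hypergraphs}

A hypergraph is \emph{linear} if distinct hyperedges share at most one vertex.
Its line graph joins intersecting hyperedges. For bounded rank and large
degrees, the vertices can be recovered classically as the large maximal
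cliques of the line graph \cite{naik}. Large cliques are not planar, so the
quantum statement needs another argument.

\begin{theorem}[Hypergraph lifting]\label{thm:hyper}
There is an absolute constant \(C\) with the following property. Let
\(\cG,\cH\) be linear hypergraphs with hyperedges of size at most \(r\) and
minimum degree at least \(Cr^2\). For every quantum isomorphism
\(u:L(\cG)\to L(\cH)\), there is a magic unitary \(p\) over the same algebra
with \(B_{\cG}u=pB_{\cH}\). Consequently, \(L(\cG)\pl L(\cH)\) if and only if
the incidence graphs of \(\cG\) and \(\cH\) have the same planar counts.
\end{theorem}

\begin{proof}[Proof idea]
A normalized common-neighbor count approximates the indicator that three
hyperedges share a vertex. A planar operation strictly reduces any small
nonzero error, so the best approximation preserved by \(u\) is exact. See
Appendix~\ref{app:hyper}.
\end{proof}

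The order \(r^2\) is necessary even for ordinary automorphisms. The points and
lines of \(\mathrm{PG}(3,q)\) have \(r=q+1\) and degree \(r^2-r+1\). A duality
induces an automorphism of their line graph that comes from no permutation of
the points.

\section{Discussion and Conclusion}

For planar counts, line depth has two exact meanings: it is the commutation
radius of a quantum isomorphism, and it is the distance within which pattern
vertices may cross. Two transformations were known to destroy strong
regularity, apart from three cycles \cite{yanghuang}. For planar counts they
remove all ambiguity among connected strongly regular graphs.

These results concern the whole family of planar counts and, by
Theorem~\ref{thm:diameter}(iii), do not give an algorithm. For \(3\)-WL on
\(L^t(G)\) they give upper bounds, such as Proposition~\ref{prop:fat}. They
neither imply the \(3\)-WL transfer theorem of \cite{yang} nor decide its
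analogue for \(k\geq4\), since those statements have different hypotheses. We
have not determined whether \(\cS_t\) contains every pattern counted at depth
\(t\). Up to a change of depth, the gap between
Corollary~\ref{cor:counting} and Proposition~\ref{prop:fat} is the subject of
the coarse Kuratowski conjecture \cite{gp}.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Quantum Whitney Theorem}\label{app:whitney}

\paragraph{Proof outline.}
We recall which operations preserve the tensors transported by a magic
unitary. We then show that \(|e\cap f\cap g|\) is transported, and use it to
construct the root projections. The plan of transporting endpoint data through
the Gram identity follows \cite{yang}. The odd-triangle test is due to van
Rooij and Wilf \cite{rw}.

\subsection{Transported tensors}

Let \(u\) be a magic unitary indexed by \(X\times Y\). A pair of real
functions \(T\) on \(X^k\) and \(T'\) on \(Y^k\) is \emph{transported} if
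\begin{equation}\label{eq:transport}
 \sum_{y_1,\ldots,y_k}T'(y_1,\ldots,y_k)\,u_{x_1y_1}\cdots u_{x_ky_k}
 =T(x_1,\ldots,x_k)\,1
\end{equation}
for all \(x_1,\ldots,x_k\). For \(k=0\) this says \(T=T'\). When one formula
defines both functions, we name only the first.

Multiplying \eqref{eq:transport} on the right by \(u_{x_ky}\) and summing over
\(x_k\) gives
\begin{equation}\label{eq:bend}
 \sum_{y_1,\ldots,y_{k-1}}T'(y_1,\ldots,y_{k-1},y)\,
 u_{x_1y_1}\cdots u_{x_{k-1}y_{k-1}}
 =\sum_{x_k}T(x_1,\ldots,x_k)\,u_{x_ky}.
\end{equation}
The step is undone by multiplying on the right by \(u_{xy}\) and summing over
\(y\). By repetition, transport is equivalent to
\(Tu^{\otimes(k-l)}=u^{\otimes l}T'\). Here \(T\) is read as a matrix with rows
\((x_1,\ldots,x_l)\) and columns \((x_k,\ldots,x_{l+1})\), and
\(u^{\otimes l}\) has entries \(u_{x_1y_1}\cdots u_{x_ly_l}\). In particular,
a quantum isomorphism transports adjacency.

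A \emph{planar network} is a bipartite multigraph of variable nodes and
constraint nodes, with no isolated variable, drawn without crossings in a
disc. Some variables are also joined by wires to the boundary. Each constraint
is a function of its neighboring variables, read in cyclic order. The value of
the network is the product of the constraints, summed over the variables not
joined to the boundary. It is a function of the boundary wires in cyclic
order. The next lemma is standard \cite{mr,caiyoung}.

\begin{lemma}\label{lem:planar}
Transported tensors of a fixed arity form a vector space. A planar network
with transported constraints has a transported value. Every entrywise function
of finitely many transported matrices is transported.
\end{lemma}

\begin{proof}
Linearity is clear. Taking adjoints in \eqref{eq:transport} reverses the
arguments. Multiplying \eqref{eq:bend} on the left by \(u_{xy}\) and summing
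over \(y\) rotates them. The equality tensor of each positive arity is
transported, because \(\sum_yu_{x_1y}\cdots u_{x_ky}\) is \(1\) if all \(x_i\)
agree and \(0\) otherwise.

Regard each variable node as an equality tensor, and cut the drawing into
horizontal strips that each contain one node or one turning point of a wire.
The matrix of a strip has the form \(I\otimes T\otimes I\) with \(T\)
transported, so it intertwines tensor powers of \(u\). The same then holds for
the product of the strips.

Finally, the all-ones matrix and entrywise products of matrices are given by
planar networks. Polynomial interpolation on the finitely many values attained
on the two sides gives every entrywise function.
\end{proof}

The last assertion is made only for tensors with two arguments.

\subsection{The star tensor}

For the rest of this appendix, \(G,H\) are as in Theorem~\ref{thm:whitney} and
\(u:L(G)\to L(H)\) is a quantum isomorphism.

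\begin{lemma}\label{lem:star}
The tensor \(S(e,f,g)=|e\cap f\cap g|\) is transported by \(u\).
\end{lemma}

\begin{proof}
Let \(A\) be the adjacency matrix of the line graph, and put
\begin{equation}\label{eq:odd}
 O(e,f,g)=A_{ef}A_{fg}A_{ge}\sum_h
 \frac{1-(1-2A_{eh})(1-2A_{fh})(1-2A_{gh})}{2}.
\end{equation}
On a triangle of the line graph, \(O\) counts the vertices adjacent to an odd
number of its corners. It is transported, since \(h\) can be drawn inside the
triangle.

Three distinct, pairwise adjacent root edges form a triangle or a star. If
they form a triangle, every root edge is adjacent to zero or two of them. If
they form a star, they cover four vertices. Their component has a fifth
vertex, so some edge has exactly one end among the four, and that edge is
adjacent to one or three of them. Thus \(O\geq0\), with \(O(e,f,g)>0\) exactly
when \(e,f,g\) are distinct and share a vertex.

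Fix \(e\) and regard \(O(e,\cdot,\cdot)\) as a weighted graph on the set of
root edges. Call the set of other edges at an end of \(e\) a \emph{wing} of
\(e\). The components of the weighted graph are the nonempty wings and the
singletons \(\{f\}\) with \(A_{ef}=0\). Its Laplacian
\[
 \Lambda_e(f,g)=\delta_{fg}\sum_hO(e,f,h)-O(e,f,g)
\]
is a transported function of \((e,f,g)\). The product
\(\sum_hT_1(e,f,h)T_2(e,h,g)\) is a planar network, namely a quadrilateral
divided by its diagonal \(eh\). Hence \(q(\Lambda_e)(f,g)\) is transported for
every real polynomial \(q\).

Choose \(q\) with \(q(0)=1\) that vanishes at every nonzero eigenvalue of
every \(\Lambda_e\), for both roots. Then \(K(e,f,g)=q(\Lambda_e)(f,g)\) is
the orthogonal projection onto \(\ker\Lambda_e\). It equals \(1/|W|\) if
\(f,g\) lie in the same component \(W\), and \(0\) otherwise. The matrix
\(K(e,f,f)\) is transported and has positive entries, so its entrywise
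reciprocal is transported. The lemma follows from
\[
 S(e,f,g)=A_{ef}\frac{K(e,f,g)}{K(e,f,f)}
 +\delta_{ef}A_{eg}+\delta_{eg}A_{ef}+2\delta_{ef}\delta_{eg},
\]
where the first term indicates that \(f\) and \(g\) lie in one wing of \(e\).
\end{proof}

\subsection{Root projections}

For \(e\in E(G)\), \(a\in V(H)\), \(v\in V(G)\), and \(e'\in E(H)\), define
the projections
\[
 P_{ea}=\sum_{f'\ni a}u_{ef'},\qquad Q_{ve'}=\sum_{f\ni v}u_{fe'}.
\]
They satisfy \(\sum_aP_{ea}=2=\sum_vQ_{ve'}\). Let \(ab\in E(H)\). Since \(u\)
intertwines the Gram matrices,
\begin{equation}\label{eq:gram}
 P_{ea}+P_{eb}=Q_{v,ab}+Q_{w,ab}\qquad(e=vw).
\end{equation}
Applying \eqref{eq:bend} to the star tensor gives
\begin{equation}\label{eq:wedge}
 P_{ea}P_{fa}+P_{eb}P_{fb}=Q_{v,ab}\qquad(e\cap f=\{v\}).
\end{equation}

\begin{lemma}[Alternating families vanish]\label{lem:alternating}
Let \(Z_a\in\cA\), \(a\in V(H)\), satisfy \(Z_a+Z_b=0\) for every edge \(ab\).
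Suppose that, for one fixed \(e\in E(G)\), we have
\((1-P_{ea})Z_a(1-P_{ea})=0\) for all \(a\). Then every \(Z_a\) is zero.
\end{lemma}

\begin{proof}
Fix \(a\) and two edges \(e',e''\) of \(H\). The component of \(a\) contains a
vertex \(c\notin e'\cup e''\). Both \(u_{ee'}\) and \(u_{ee''}\) lie below
\(1-P_{ec}\), so \(u_{ee'}Z_cu_{ee''}=0\). Since \(Z_a=\pm Z_c\), also
\(u_{ee'}Z_au_{ee''}=0\). Now sum over \(e'\) and \(e''\).
\end{proof}

\begin{lemma}\label{lem:projections}
There are projections \(p_{va}\) such that
\begin{equation}\label{eq:split}
 p_{va}+p_{vb}=Q_{v,ab}\quad(ab\in E(H)),\qquad
 p_{va}+p_{wa}=P_{vw,a}\quad(vw\in E(G)).
\end{equation}
\end{lemma}

\begin{proof}
Let \(e,f,g\) contain \(v\), with \(f,g\neq e\). By \eqref{eq:wedge}, each of
the families
\[
 P_{ea}P_{fa}-P_{fa}P_{ea},\qquad P_{ea}P_{fa}-P_{ea}P_{ga}
\]
satisfies the hypotheses of Lemma~\ref{lem:alternating}, so both vanish. If
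\(v\) has degree at least two, it follows that
\[
 p_{va}:=P_{ea}P_{fa}
\]
is a projection that does not depend on the ordered pair of distinct edges
\(e,f\) at \(v\). It lies below \(P_{ea}\) for every \(e\ni v\), and
\eqref{eq:wedge} is the first identity in \eqref{eq:split}.

If \(v\) is a leaf with edge \(e=vw\), then \(w\) has degree at least two. Put
\(p_{va}:=P_{ea}-p_{wa}\). This is a projection below \(P_{ea}\), and
\eqref{eq:gram} gives the first identity for \(v\).

For any edge \(e=vw\), let \(Z_a=P_{ea}-p_{va}-p_{wa}\). The first identity
and \eqref{eq:gram} give \(Z_a+Z_b=0\) on edges. Moreover
\(Z_a=P_{ea}Z_a\), so Lemma~\ref{lem:alternating} gives the second identity.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:whitney}]
Take \(p\) from Lemma~\ref{lem:projections}. Recall that two projections whose
sum is a projection are orthogonal.

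\emph{Rows and columns.} Let \(e=vw\) and \(a\neq b\). If \(ab\) is an edge,
then \(p_{va}p_{vb}=0\) by \eqref{eq:split}. Otherwise \(P_{ea}P_{eb}=0\),
with the same conclusion. Every row sum of \(p\) is therefore a projection.
The sums of rows \(v\) and \(w\) add up to \(\sum_aP_{ea}=2\), so both equal
\(1\). The same argument with \(Q\) in place of \(P\) handles columns.

\emph{Adjacency.} The identities \eqref{eq:split} are
\eqref{eq:incidence}, so \(B_GB_G^\top p=pB_HB_H^\top\). The adjacency matrix
is the entrywise product of \(BB^\top\) with \(1-\delta_{vw}\). By
Lemma~\ref{lem:planar}, \(A_Gp=pA_H\).

\emph{Locality.} For \(e=vw\) and \(a\neq b\), the projections
\(P_{ea},P_{eb}\) commute, since they come from one row of \(u\). Expanding
them gives
\[
 p_{va}p_{wb}+p_{wa}p_{vb}=P_{ea}P_{eb}=P_{eb}P_{ea}
 =p_{vb}p_{wa}+p_{wb}p_{va}.
\]
Multiplying on the left by \(p_{va}\) yields
\(p_{va}p_{wb}=p_{va}p_{wb}p_{va}\). The right side is self-adjoint, so
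\(p_{va}\) and \(p_{wb}\) commute. Thus \(p\) is \(1\)-local. For an edge
\(ab\) we have \(P_{ea}P_{eb}=u_{e,ab}\), so the display also shows
\(u=L(p)\).

\emph{Uniqueness.} If \(u=L(\tilde p)\), then
\(P_{vw,a}=\tilde p_{va}+\tilde p_{wa}\) by \eqref{eq:incidence}.
Orthogonality in column \(a\) gives \(\tilde p_{va}=P_{ea}P_{fa}\) for
distinct edges \(e,f\) at \(v\), and the formula at leaves follows. Hence
\(\tilde p=p\).
\end{proof}

\section{Proofs for Iterated Line Graphs}\label{app:depth}

\subsection{From line depth to locality}

\begin{lemma}\label{lem:shift}
Let \(p:G\to H\) be \(1\)-local and \(s\geq0\). Then \(L(p)\) is \(s\)-local
if and only if \(p\) is \((s+1)\)-local.
\end{lemma}

\begin{proof}
Two edges at distance at most \(s\) in \(L(G)\) lie in a connected subgraph of
\(G\) with at most \(s+1\) edges. Their ends are therefore within distance
\(s+1\), which proves the ``if'' direction.

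Conversely, let \(L(p)\) be \(s\)-local. We show by induction on
\(d=\dist(v,w)\leq s+1\) that rows \(v\) and \(w\) of \(p\) commute. This
holds for \(d\leq1\). For \(d\geq2\), let \(vv'\) and \(w'w\) be the first and
last edges of a shortest path. They are within distance \(d-1\leq s\) in
\(L(G)\). By \eqref{eq:incidence}, \(p_{va}+p_{v'a}\) commutes with
\(p_{wb}+p_{w'b}\). The pairs \((v,w')\), \((v',w)\), and \((v',w')\) have
distance less than \(d\), so their commutators vanish. Hence
\([p_{va},p_{wb}]=0\).
\end{proof}

\subsection{From locality to pattern counts}

\begin{lemma}\label{lem:counts}
If \(p:G\to H\) is \(t\)-local and \(t\geq1\), then \(G\equiv_{\cS_t}H\).
\end{lemma}

\begin{proof}
Let \(T\) be the indicator of a condition on the pairwise distances of its
arguments, and suppose the condition forces all these distances to be at most
\(t\). We claim that \(T\) is transported by \(p\). If \(T(x)=1\) or
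\(T'(y)=1\), the factors of \(p_{x_1y_1}\cdots p_{x_ky_k}\) commute. Any two
can then be placed side by side, so by \eqref{eq:dist} the product vanishes
unless \(T(x)=T'(y)\). The left side of \eqref{eq:transport} is therefore
\(T(x)\sum_yp_{x_1y_1}\cdots p_{x_ky_k}=T(x)\,1\), as claimed.

Let \(F\in\cS_t\) be represented in a plane graph \(\Pi\), and put
\(C_z=\{v:z\in R_v\}\). Place a constraint node at each \(z\in V(\Pi)\). For
each \(v\in C_z\), attach to it a pendant variable labeled \(v\). Replace each
edge \(zz'\) by parallel paths of length two, one for each
\(v\in C_z\cap C_{z'}\), with a variable labeled \(v\) at the midpoint. The
constraint at \(z\) requires its variables to be equal when their labels are
equal, adjacent when their labels are adjacent in \(F\), and in all cases
within distance \(t\). This network is planar and its constraints are
transported, so it has the same value on \(G\) and \(H\).

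Since \(R_v\) is connected, a satisfying assignment gives one value to all
variables labeled \(v\). The resulting map is a homomorphism, because every
edge of \(F\) lies in some \(C_z\). Conversely, a homomorphism does not
increase distances, so it satisfies every constraint. The value of the network
is thus \(\hom(F,\cdot)\).
\end{proof}

\subsection{From pattern counts to line depth}

We use the expansion of Kunisky and Sawczuk \cite[Section~4.1]{ks}, tracking
planar representations where they track treewidth.

\begin{lemma}\label{lem:expand}
For \(s\geq0\) and \(F\in\cS_s\), the function \(G\mapsto\hom(F,L(G))\) is a
linear combination of functions \(\hom(F',\cdot)\) with \(F'\in\cS_{s+1}\).
\end{lemma}

\begin{proof}
For oriented edges \((x_0,x_1)\) and \((y_0,y_1)\), line-graph adjacency
equals
\[
 \sum_{i,j}\delta_{x_iy_j}
 -2\delta_{x_0y_0}\delta_{x_1y_1}-2\delta_{x_0y_1}\delta_{x_1y_0}.
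\]
Substitute this for each edge of \(F\), sum over oriented edges, and divide by
\(2^{|V(F)|}\). Each resulting pattern \(F'\) arises from disjoint edges
\(v^0v^1\), \(v\in V(F)\), by making one or two identifications \(v^i=w^j\)
for each \(vw\in E(F)\). Patterns with loops contribute zero, and parallel
edges are merged. The vertices of \(F'\) are the identification classes.

Suppose \(s=0\). Obtain a planar graph \(\Pi\) from \(F\) by replacing each
edge with one path of length two for each of its identifications. For a class
\(\alpha\), let \(R'_\alpha\) consist of the vertices \(v\) with some
\(v^i\in\alpha\) and the midpoints of the identifications within \(\alpha\).
This set is connected. The sets of two distinct classes meet exactly when the
classes are the two ends of an edge \(v^0v^1\). Hence \(F'\in\cS_1\).

Suppose \(s\geq1\), and let \((R_v)\) represent \(F\). Put
\(R'_\alpha=\bigcup_{v^i\in\alpha}R_v\). This set is connected, because
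identifications occur only between adjacent vertices, whose sets meet. The
sets of both ends of \(v^0v^1\) contain \(R_v\). If \(R'_\alpha\) meets
\(R'_\beta\), there are \(v^i\in\alpha\) and \(w^j\in\beta\) with
\(\dist_F(v,w)\leq s\). The vertices of a shortest \(v\)--\(w\) path give a
connected subgraph of \(F'\) that has at most \(s+1\) edges and contains
\(\alpha\) and \(\beta\). Hence \(F'\in\cS_{s+1}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Assume (a). By \eqref{eq:mr}, there is a \(0\)-local quantum isomorphism at
depth \(t\). All iterates are admissible. Theorem~\ref{thm:whitney} and
Lemma~\ref{lem:shift} therefore turn an \(s\)-local quantum isomorphism at
depth \(t-s\geq1\) into an \((s+1)\)-local one at depth \(t-s-1\). This gives
(b). Lemma~\ref{lem:counts} shows that (b) implies (c), and \(t\) applications
of Lemma~\ref{lem:expand} show that (c) implies (a).
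\end{proof}

\subsection{Recognition}\label{app:recognition}

\begin{proof}[Proof of Proposition~\ref{prop:recognition}]
Formula \eqref{eq:odd} defines a transported tensor \(O\) on arbitrary graphs.
Call a triangle \emph{odd} if \(O\) is positive on it. By \cite{rw}, a graph
is a line graph if and only if it has no induced \(K_{1,3}\) and any two
distinct odd triangles with a common edge span a \(K_4\). With \(\bar A\) the
adjacency matrix of the complement, this says that the sums
\[
 \sum_{a,b,c,d}A_{ab}A_{ac}A_{ad}\bar A_{bc}\bar A_{cd}\bar A_{db},
 \qquad
 \sum_{a,b,c,d}O(a,b,c)\,O(c,b,d)\,\bar A_{ad}
\]
both vanish. Each is a planar network. By \eqref{eq:mr} and
Lemma~\ref{lem:planar}, being a line graph is invariant under \(\pl\).

Now induct on \(t\). For \(t=0\), the graph \(X\) is connected and has the
degree multiset of \(G\), so it is admissible. For \(t\geq1\), it is a
connected line graph on at least five vertices. Thus \(X\cong L(X_1)\) for a
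Whitney-general \(X_1\). Corollary~\ref{cor:backward} gives
\(X_1\pl L^{t-1}(G)\), and the induction hypothesis applies.
\end{proof}

\section{Parity Witnesses}

Consider a system of equations \(\sum_{i\in S_c}x_i=b_c\) over
\(\mathbb F_2\), with every \(S_c\) nonempty. An \emph{operator solution}
consists of self-adjoint unitaries \(X_i\) in some \(\cA\) such that, for each
\(c\), the \(X_i\) with \(i\in S_c\) commute and have product \((-1)^{b_c}\).
We use two published facts.
\begin{itemize}
\item Let \(J\) be \(K_{3,3}\) or \(K_5\). Take one variable per edge and, for
each vertex, one equation on its incident edges. For some \(b\) of odd weight
this system has an operator solution, although it has no ordinary solution.
These are Mermin's square and pentagram \cite{mermin}.
\item It is undecidable whether a system has an operator solution
\cite{slofstra,cls}.
\end{itemize}

A \emph{frame} is a graph \(Z\) in which each node \(z\) has a set \(S_z\) of
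variables. Either \(z\) carries an equation and \(S_z\) is its support, or
\(z\) carries none and \(|S_z|\leq1\). The graph \(Z^b\) has vertices
\((z,\alpha)\), where \(\alpha\in\mathbb F_2^{S_z}\) satisfies the equation at
\(z\), if any. Two vertices \((z,\alpha),(z',\alpha')\) are adjacent if
\(zz'\in E(Z)\) and \(\alpha,\alpha'\) agree on \(S_z\cap S_{z'}\). Define
\(Z^0\) in the same way from the homogeneous system. This construction and the
next lemma are variants of those in \cite{atserias,roberson}.

\begin{lemma}\label{lem:frame}
An operator solution gives a quantum isomorphism \(Z^0\to Z^b\). It is
\(t\)-local if \(X_i\) and \(X_j\) commute whenever \(i\in S_z\),
\(j\in S_{z'}\), and \(\dist_Z(z,z')\leq t\).
\end{lemma}

\begin{proof}
Put
\[
 p_{(z,\alpha),(z,\beta)}
 =\prod_{i\in S_z}\frac{1+(-1)^{\alpha_i+\beta_i}X_i}{2},
\]
and let entries between different nodes be zero. Each row and column contains
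every nonzero joint spectral projection of \((X_i)_{i\in S_z}\) exactly once,
so \(p\) is magic. Suppose
\(p_{(z,\alpha),(z,\beta)}\,p_{(z',\alpha'),(z',\beta')}\neq0\). Then
\(\alpha_i+\beta_i=\alpha'_i+\beta'_i\) for all \(i\in S_z\cap S_{z'}\), so
\(\alpha,\alpha'\) agree there exactly when \(\beta,\beta'\) do. Thus \(p\)
preserves adjacency. Locality follows because paths in \(Z^0\) project to
walks in \(Z\).
\end{proof}

\subsection{Witnesses of prescribed diameter}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}(ii) and (iii)]
\emph{Construction.} Given a system, take one node for each equation and one
for each variable. Whenever \(i\in S_c\), join \(c\) to \(i\) by a path of
length \(D\). The node \(i\) and the inner nodes of this path have variable
set \(\{i\}\). Call the result the \emph{core}, with nodes
\(z_1,\ldots,z_k\). All further nodes have empty variable sets.

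Attach to each \(z_j\) a path of length \(h=\lfloor D/2\rfloor\). If \(D\) is
even, identify the far ends of these paths. If \(D\) is odd, make them a
clique. Let \(z_j'\) be the neighbor of \(z_j\) on its path, and let \(N\)
exceed the order of \(Z^0\) for the frame built so far. For each \(j\), add
\(jN\) nodes adjacent to \(z_j\) and \(z'_j\), and \((k+1)N\) leaves at
\(z'_j\). For the final frame \(Z\), put \(G=Z^0\) and \(H=Z^b\). Every vertex
is within distance \(h\) of the far ends, so both graphs are connected and
have diameter at most \(D\). They are also admissible.

\emph{An operator solution gives a \((D-1)\)-local quantum isomorphism.} A
path between distinct core nodes that leaves the core has length at least
\(D\). So core nodes at distance less than \(D\) are joined by a core path
that contains at most one equation or variable node. If this path contains an
equation \(c\), both variable sets lie in \(S_c\). Otherwise they are the same
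singleton. Lemma~\ref{lem:frame} applies.

\emph{A quantum isomorphism \(p:G\to H\) gives an operator solution.} In both
graphs, the vertices over \(z_j\) are exactly those with degree in
\([jN,(j+1)N)\). Since \(p\) preserves degrees, the projections
\(E_{z,\beta}=p_{(z,0),(z,\beta)}\) sum to \(1\) for each core node \(z\). For
\(i\in S_z\), put \(X_{z,i}=\sum_\beta(-1)^{\beta_i}E_{z,\beta}\). For fixed
\(z\), these are commuting self-adjoint unitaries that satisfy the equation at
\(z\). Let \(z,z'\) be adjacent core nodes with common variable \(i\). Since
\((z,0)\) and \((z',0)\) are adjacent, \(E_{z,\beta}E_{z',\beta'}=0\) unless
\(\beta_i=\beta'_i\). Hence \(X_{z,i}X_{z',i}=1\), and \(X_{z,i}\) does not
depend on \(z\). This is an operator solution. If \(p\) is a permutation
matrix, it is an ordinary solution.

By Theorem~\ref{thm:depth}, \(L^{D-1}(G)\pl L^{D-1}(H)\) holds exactly when
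the system has an operator solution. This proves (iii), and Mermin's square
gives (ii).
\end{proof}

\subsection{Fat Kuratowski minors}\label{app:fat}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
Let \(F\) contain a \((t+1)\)-fat model of \(J\in\{K_5,K_{3,3}\}\), and let
\((Y_j)_{j\in E(J)}\) be Mermin's solution for \(J\). Choose \(r_x\in U_x\).
For \(j=xy\), choose an \(r_x\)--\(r_y\) path \(W_j\) in
\(U_x\cup U_{xy}\cup U_y\). Use \(F\) itself as a frame, with one variable per
edge and one equation per vertex. The right side at \(r_x\) is that of \(x\),
and it is zero elsewhere.

If \(W_j\) and \(W_{j'}\) come within distance \(t\), fatness forces \(j\) and
\(j'\) to share an end, so \(Y_j\) and \(Y_{j'}\) commute. Put
\(X_e=\prod_{j:e\in W_j}Y_j\). In the product of the \(X_e\) at a vertex, a
path passing through contributes \(Y_j^2=1\) and a path ending there
contributes \(Y_j\). So \((X_e)\) is an operator solution, and
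Lemma~\ref{lem:frame} gives a \(t\)-local quantum isomorphism \(F^0\to F^b\).

Both graphs are connected. Indeed, \(F\) is nonplanar, so some vertex \(z\)
has three neighbors that are not leaves. Two vertices over \(z\) have a common
neighbor if they agree on one of the three corresponding edges. For any two
vertices over \(z\), some vertex over \(z\) agrees with the first on one of
these edges and with the second on another. Every other vertex reaches the
fiber of \(z\) by lifting a shortest path of \(F\). Each graph has at least
six vertices and a vertex of degree at least three, so both are admissible.

It remains to show \(\hom(F,F^0)>\hom(F,F^b)\), and we repeat Roberson's
argument \cite{roberson}. Group homomorphisms by their projection
\(\psi:F\to F\). The lifts of \(\psi\) to \(F^b\) are the solutions of a
linear system, and its lifts to \(F^0\) are the solutions of the associated
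homogeneous system. The former are thus at most as numerous. For
\(\psi=\mathrm{id}\) there is no lift to \(F^b\), since \(b\) has odd weight.
Theorem~\ref{thm:depth} completes the proof.
\end{proof}

\section{Proof of the Hypergraph Theorem}\label{app:hyper}

Let \(d\geq Cr^2\) be the smaller of the two minimum degrees, and put
\(\eta=r^2/(d-2)\). All implied constants are absolute, and \(C\) is chosen so
that \(\eta\) is sufficiently small. A triangle of the line graph is
\emph{concurrent} if its three hyperedges share a vertex. Let \(\tau\) be the
indicator of concurrent triangles.

We use three consequences of linearity.
\begin{itemize}
\item An adjacent pair \(e,f\) lies in \(n_{ef}\geq d-2\) concurrent
triangles, where \(n_{ef}+2\) is the degree of its common vertex. It lies in
at most \(r^2\) other triangles.
\item If a triangle \(e,f,g\) is not concurrent and \(h\) is adjacent to all
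three, then at most one of the triangles \(efh\), \(fgh\), \(geh\) is
concurrent.
\item Consequently, such a triangle has at most \(2r^2\) common neighbors.
\end{itemize}

\begin{lemma}\label{lem:concurrent}
The tensor \(\tau\) is transported by \(u\).
\end{lemma}

\begin{proof}
Consider the finite-dimensional space of transported pairs of symmetric
ternary tensors supported on triangles. Choose \(T\) in this space minimizing
\(\varepsilon=\max|T-\tau|\), with the maximum taken over both hypergraphs.

Let \(A\) be the adjacency matrix of the line graph and \(\lambda=A^2\). By
Lemma~\ref{lem:planar}, the space contains the tensor whose value on a
triangle is
\[
 (\lambda_{ef}\lambda_{fg}\lambda_{ge})^{-1/3}\sum_hA_{eh}A_{fh}A_{gh}.
\]
This is \(1+O(\eta)\) on concurrent triangles and \(O(\eta)\) on the others.
Hence \(\varepsilon=O(\eta)\).

For adjacent \(e,f\), write \(n=n_{ef}\), and let \(\theta_{ef}\) be the mean
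of \(T(e,f,g)-1\) over the \(n\) concurrent choices of \(g\). Then
\(|\theta_{ef}|\leq\varepsilon\), and
\begin{align*}
 m_1(e,f)&:=\sum_gT(e,f,g)=n\bigl(1+\theta_{ef}+O(\varepsilon\eta)\bigr),\\
 m_2(e,f)&:=\sum_gT(e,f,g)^2=n\bigl(1+2\theta_{ef}+O(\varepsilon\eta)\bigr).
\end{align*}
Both matrices are transported. For \(m_2\), the network is \(K_{2,3}\), drawn
with \(e,f\) on the outer face. Since
\(m_1^2/m_2=n(1+O(\varepsilon\eta))\), the transported matrix \(w\) that is
zero on nonadjacent pairs and equals
\((m_1/m_2)(m_1^2/m_2-1)^{-1/3}\) on adjacent pairs satisfies
\[
 w_{ef}=(n-1)^{-1/3}\bigl(1-\theta_{ef}+O(\varepsilon\eta)\bigr).
\]
Now define
\[
 \widetilde T(e,f,g)=w_{ef}w_{fg}w_{ge}\sum_hT(e,f,h)\,T(f,g,h)\,T(g,e,h).
\]
This is a planar network, with \(h\) inside the triangle \(efg\) and one copy
of \(T\) in each of the three smaller triangles. So \(\widetilde T\) lies in
our space.

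Suppose \(efg\) is concurrent. The \(n-1\) other hyperedges through its common
vertex contribute
\[
 (n-1)\bigl(1+\theta_{ef}+\theta_{fg}+\theta_{ge}
 +O(\varepsilon^2+\varepsilon/n)\bigr)
\]
to the sum. The remaining choices of \(h\) contribute
\(O(r^2\varepsilon^3)\). The \(\theta\)-terms cancel against those of \(w\),
so \(\widetilde T(e,f,g)=1+O(\varepsilon\eta)\).

If the triangle is not concurrent, the sum has at most \(2r^2\) nonzero terms,
each of size \(O(\varepsilon^2)\). Hence
\(\widetilde T(e,f,g)=O(\varepsilon^2\eta)\). Minimality now gives
\(\varepsilon\leq O(\eta)\,\varepsilon\), so \(\varepsilon=0\) for small
\(\eta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Form a graph on ordered pairs of hyperedges by joining \((e,f)\) to \((e,g)\)
and to \((g,f)\) whenever \(\tau(e,f,g)=1\). By Lemmas~\ref{lem:planar}
and~\ref{lem:concurrent}, its adjacency and degree matrices are intertwined by
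\(u^{\otimes2}\). As in Lemma~\ref{lem:star}, so is the projection onto the
kernel of its Laplacian.

A vertex \(v\) has degree \(d_v\geq3\), so the \(d_v(d_v-1)\) ordered pairs of
distinct hyperedges at \(v\) form one component. Define \(P\) and \(Q\) as in
Appendix~\ref{app:whitney}. For distinct \(e,f\ni v\) and distinct
\(e',f'\ni a\), the intertwining relation reads
\[
 \frac{Q_{ve'}Q_{vf'}}{d_v(d_v-1)}=\frac{P_{ea}P_{fa}}{d_a(d_a-1)}.
\]
Each side is therefore independent of its ordered pair. In particular, the
factors in each numerator commute, and both numerators are projections. Being
positive multiples of each other, they are equal. Call this projection
\(p_{va}\).

The product \(u_{ee'}u_{ff'}\) vanishes unless \(e',f'\) are adjacent, in
which case they share exactly one vertex. Hence
\(\sum_ap_{va}=\sum_{e',f'}u_{ee'}u_{ff'}=1\), and likewise for columns. We
have \(p_{va}\leq P_{ea}\) for \(v\in e\) and \(p_{va}\leq Q_{ve'}\) for
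\(a\in e'\). So \(p_{va}u_{ee'}=0\) whenever exactly one of these two
incidences holds, and
\[
 (B_{\cG}u)_{ve'}=\sum_{e\ni v}\sum_{a\in e'}p_{va}u_{ee'}=(pB_{\cH})_{ve'}.
\]
Since \(p\) and \(u\) are unitary, taking adjoints also gives
\(B_{\cG}^\top p=uB_{\cH}^\top\). Thus \(p\oplus u\) is a quantum isomorphism
of the incidence graphs.

Conversely, a quantum isomorphism of the incidence graphs preserves degrees.
As \(d>r\), it has the form \(p\oplus u\). Then \(u\) transports
\(B^\top B\), whose off-diagonal part is the adjacency matrix of the line
graph. Equation~\eqref{eq:mr} gives the statement about planar counts.
\end{proof}

\end{document}
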